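# Log-optimal E-values under changing stopping rules

Claude

*Autonomous unpublished manuscript*

**Keywords:** E-value, optional stopping, adaptive design, growth rate, composite null

## Abstract

We study the evidence against a composite null that can be collected from $n$ optionally stopped experiments. Koolen and Grünwald asked whether anything is gained by assuming that the experiments share one unknown stopping rule. We answer this question for stopping rules and, more generally, for adaptive designs.

Relative to different rules fixed in advance, the gain is at most one bit for two experiments, and at most $\frac{\kappa-1}{2}\ln n+O(1)$ for $n$ experiments with $\kappa$ possible stopping times. Both bounds are sharp. Relative to rules that depend on all earlier data, the gain is $o(n)$ for every null and alternative: an explicit transformation makes any E-value for a fixed unknown rule valid under adaptive rules, with no loss of growth rate. For smooth parametric nulls we solve the adaptive log-optimality problem up to $o(1)$.

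## 1. Introduction

Evidence against a hypothesis often comes from many experiments, each run by a protocol that the analyst does not know. E-values suit this situation, and among them one prefers those with the largest expected logarithm under the alternative [7,15]. Koolen and Grünwald [12] formulated this criterion for one optionally stopped experiment. They observed that multiplying the resulting E-values across experiments is wasteful, because the product protects against a null distribution that changes between experiments. They left open whether more can be gained when the stopping rule does not change either [12, Section 5].

Their question has a wider meaning. With one common rule the experiments are i.i.d., and the optimal growth rate is characterised by Ram and Ramdas [18] and Degenne and Serré [6]. When experimenters react to earlier results, the data are no longer i.i.d. We determine how much evidence this costs, at three levels of precision.

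1. For rules fixed in advance, we give a sharp bound that depends only on the number of experiments and the number of possible decision sequences (Theorem 3).
2. For adaptive rules, we show that the full i.i.d. growth rate is attainable, with no assumption on the hypotheses (Theorem 4).
3. For smooth parametric nulls, we find the optimal value up to $o(1)$, together with E-values and least favourable mixtures that approach it (Theorem 6).

On finite alphabets, comparisons with i.i.d. distributions are available by counting types. The de Finetti reductions of Christandl et al. [4] lose a power of $n$ that grows with the alphabet. Brandão et al. [2] show that adaptive choices from a convex set leave error exponents unchanged, and Lami [14] treats general correlated hypotheses on finite alphabets. Our null is an arbitrary union of convex sets, and the alphabet does not enter our bounds.

Two dimension-free results are close in spirit. Han and Niles-Weed [8] use permanents to compare permutation mixtures with products in $\chi^2$-divergence, whereas we need a pointwise comparison. Blanc and Valiant [1] neutralise adaptive corruptions by subsampling. Their result concerns bounded tests and increases the sample size polynomially, so it does not preserve a growth rate.

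For exponential families without stopping decisions, Hao and Grünwald [9] found the constant term of the optimal value in their simple and anti-simple cases. Corenflos [5] studies a different cost, that of competing with the optimal E-value at all horizons simultaneously.

Section 2 sets up the problem and Section 3 presents the results. Section 4 gives examples, including the lower bounds, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2. Setup and problem motivation

### 2.1. Preliminaries

An experiment is described by a finite rooted tree with $\kappa$ leaves. Each node has a standard Borel outcome space, which may be a single point. The experiment starts at the root. On arrival at a node an outcome is observed. Then, unless the node is a leaf, the experimenter decides which child to visit. A *history* is an initial part of this alternating sequence, and a complete history is a *record*. We write $\mathcal Z$ for the set of records.

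Optional stopping with horizon $T$, as in [12], is the case in which each decision is to stop or to continue. Then $\kappa=T+1$, or $\kappa=T$ if the first outcome is compulsory. Treatment allocation and dropout are other special cases.

A *hypothesis* $P$ gives the conditional distribution of each outcome given the history. A *rule* $\tau$ does the same for each decision. Let $\tau[y]$ be the product of the probabilities that $\tau$ assigns to the decisions in the history $y$. The record has distribution

$$P^\tau(dz)=\tau[z]\,\mu_P(dz),\qquad \mu_P(\mathcal Z)=\kappa. \tag{1}$$

Here $\mu_P$ is the sum, over the leaves, of the distribution obtained by always heading for that leaf.

We use two facts that go back to Kuhn [13]. First, every rule is a mixture of deterministic rules: draw one uniform variable for each node in advance. Second, *rules are closed under mixing*. If $\tau$ is a random rule, then the rule that takes decision $w$ after $y$ with probability $\mathbb E\,\tau[yw]/\mathbb E\,\tau[y]$ has weights $\mathbb E\,\tau[z]$.

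### 2.2. Repeated experiments

Fix a null $\mathcal H$, which is any set of hypotheses, and an alternative $(Q,\sigma)$. Write $\nu=Q^\sigma$. Under the alternative, the records $Z_1,\dots,Z_n$ are i.i.d. with distribution $\nu$. Under the null their distribution is

$$N(dz^n)=\prod_{i=1}^n\tau_i[z_i]\,\mu_P(dz_i)$$

for a single $P\in\mathcal H$.

**Definition 1.** The rules are

- *known* if every $\tau_i$ equals $\sigma$;
- *common* if $\tau_1=\dots=\tau_n$;
- *separate* if they are arbitrary but fixed in advance;
- *adaptive* if $\tau_i$ may depend measurably on $z^{i-1}$.

An *E-value* for one of these four classes is a statistic $E\ge0$ with $\mathbb E_N[E]\le1$ for every $N$ in the class.

**Problem 2.** For each class, maximise $\mathbb E_{\nu^n}[\ln E]$ over its E-values whose logarithm has an integrable negative part. Denote the suprema by

$$V_n^{\rm kn}\ \ge\ V_n^{\rm com}\ \ge\ V_n^{\rm sep}\ \ge\ V_n^{\rm ad}.$$

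For $n=1$ the last three values equal the implied target of [12]. The question posed there concerns $V_2^{\rm com}-V_2^{\rm sep}$.

We will use the easy half of duality. If $\bar N$ is a mixture of members of a class, with total weight at most one, then Jensen's inequality bounds the value of that class:

$$V_n\le\mathbb E_{\nu^n}\Big[\ln\frac{d\nu^n}{d\bar N}\Big]. \tag{2}$$

## 3. Comparison results

### 3.1. Separate rules

Let $g(r)=(r!)^{1/r}$, with $g(0)=0$. Define

$$b_k(r)=\max\Big\{\sum_{l=1}^k g(r_l):\ r_l\in\mathbb N_0,\ \sum_{l=1}^k r_l=r\Big\},\qquad c_{n,\kappa}=\frac{b_\kappa(n)^n}{n!}.$$

**Theorem 3** (Separate rules). Let $E$ be an E-value for a common rule, and let $\bar E$ be its average over all orderings of the $n$ records. Then $\bar E/c_{n,\kappa}$ is an E-value for separate rules. Hence, for every null and alternative,

$$V_n^{\rm com}-V_n^{\rm sep}\le\ln c_{n,\kappa}.$$

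Here $c_{2,\kappa}\le2$, and for fixed $\kappa$,

$$\ln c_{n,\kappa}=\frac{\kappa-1}{2}\ln(2\pi n)-\frac\kappa2\ln\kappa+o(1). \tag{3}$$

**Proof.** It suffices to consider deterministic rules $\tau_1,\dots,\tau_n$. By (1),

$$\mathbb E_N[\bar E]=\frac1{n!}\int E(z^n)\,\operatorname{per}\big(\tau_i[z_j]\big)_{i,j}\ \mu_P^n(dz^n).$$

Brègman's theorem [3] states that a zero-one matrix with column sums $r_j$ has permanent at most $\prod_j g(r_j)$. Our column sums are $r(z_j)$, where $r(y)=\sum_i\tau_i[y]$.

We now build one rule $\tau^*$ that dominates this bound. Let $\kappa(v)$ be the number of leaves in the subtree at $v$. After a history $y$ at node $v$ with $r(y)>0$, choose the child $w$ with probability proportional to $b_{\kappa(w)}(r(yw))$. Elsewhere choose arbitrarily.

Since $\sum_w r(yw)=r(y)$ and $\sum_w\kappa(w)=\kappa(v)$, the normaliser is at most $b_{\kappa(v)}(r(y))$. Outcomes do not change $r$, so these bounds telescope to $\tau^*[z]\ge g(r(z))/b_\kappa(n)$. Therefore

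$$\mathbb E_N[\bar E]\le c_{n,\kappa}\,\mathbb E_{(P^{\tau^*})^n}[E]\le c_{n,\kappa}.$$

By Jensen's inequality, $\mathbb E_{\nu^n}[\ln\bar E]\ge\mathbb E_{\nu^n}[\ln E]$, which gives the bound on the values.

From $g(r)\le r$ we get $c_{2,\kappa}\le2$. Stirling's formula gives $e\,g(r)=r+\frac12\ln(2\pi(r+1))+\epsilon_r$ with $\epsilon_r\to0$. As $\epsilon_r$ is bounded, all parts of a maximising partition are of order $n$. Concavity of the logarithm then gives $e\,b_\kappa(n)=n+\frac\kappa2\ln(2\pi n/\kappa)+o(1)$, and (3) follows. $\square$

Section 4.1 shows that the bound is sharp, including the constant term in (3).

### 3.2. Adaptive rules

No logarithmic bound of this kind holds for adaptive rules. For a null chosen depending on $n$, the gap can be linear in $n$ (Section 4.2). We can nevertheless compare $n$ adaptive experiments with a smaller number of i.i.d. experiments. The proof is in Appendix A.

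**Theorem 4** (Adaptive rules). Let $E$ be an E-value for $m$ experiments with a common rule. Let $n\ge16m$ and $\delta=3\sqrt{m/n}$. Let $U_n$ be the average of $\ln E(Z_{i_1},\dots,Z_{i_m})$ over all $m$-tuples of distinct indices in $\{1,\dots,n\}$, with $U_n=-\infty$ if any term is $-\infty$. Then

$$\tilde E_n=\exp\left\{\frac{n}{1+\delta}\Big(\frac{U_n}{m}-\delta\ln\kappa\Big)\right\}$$

is an E-value for $n$ experiments with adaptive rules.

The transformation uses neither the null nor the alternative. It therefore preserves the growth rate of $E$ under all i.i.d. alternatives at once.

**Corollary 5** (Equal growth rates). For every null and alternative,

$$\lim_n\frac{V_n^{\rm ad}}n=\lim_n\frac{V_n^{\rm sep}}n=\lim_n\frac{V_n^{\rm com}}n=R,\qquad\text{where } R=\sup_m\frac{V_m^{\rm com}}m .$$

Moreover, there is a nondecreasing process $(M_n)$ that has mean at most one at every random time under every adaptive null, and satisfies $\liminf_n n^{-1}\ln M_n\ge R$ almost surely under the alternative.

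**Proof.** Theorem 4 gives $V_n^{\rm ad}/n\ge(V_m^{\rm com}/m-\delta\ln\kappa)/(1+\delta)$. Let $n\to\infty$ and take the supremum over $m$. The reverse bound is $V_n^{\rm com}\le nR$.

Next choose E-values $E^{(j)}$ for $m_j$ experiments with a common rule, whose logarithms are integrable and satisfy $\mathbb E[\ln E^{(j)}]/m_j\to R$. Put

$$M_n=\sum_{j\ge1}2^{-j}\sum_{16m_j\le k\le n}\frac{\tilde E^{(j)}_k}{k(k+1)}.$$

Then $M_\infty$ has mean at most one under the null. The growth claim follows from the strong law for U-statistics with integrable kernels [10]. $\square$

The number $R$ is the optimal growth rate against the i.i.d. null $\{P^\tau\}$ [18], and it is also the Stein exponent of that null [6]. It can be smaller than $\inf_P{\rm KL}(\nu\|P^\sigma)$, as in Section 4.3.

### 3.3. Smooth nulls

Let $\mathcal H=\{P_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^d$. Suppose that the outcome distributions of $P_\theta$ and $Q$ have densities with respect to fixed $\sigma$-finite measures. Write $p_\theta(z)$ and $q(z)$ for the products of these densities along a record, and let $p_\theta(z)$ be continuous in $\theta$.

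Fix an interior point $\theta^*$ with $D={\rm KL}(\nu\|P_{\theta^*}^\sigma)<\infty$, and put

$$\ell_n(h)=\sum_{i=1}^n\ln\frac{p_{\theta^*+h/\sqrt n}(Z_i)}{p_{\theta^*}(Z_i)}.$$

We assume the following under $\nu$. The first two conditions are of the kind used for misspecified models [11], with $\theta^*$ the closest point of the null.

- **(R1)** There are $J\succ0$ and a centred, square-integrable score $s$ such that, uniformly on bounded sets of $h$,
$$\ell_n(h)=h^\top S_n-\tfrac12h^\top Jh+o_P(1),\qquad S_n=n^{-1/2}\textstyle\sum_i s(Z_i).$$
- **(R2)** Whenever $r_n\to\infty$, we have $\sup_{|h|>r_n}\ell_n(h)\to-\infty$ in probability.
- **(R3)** The variables $\sup_h\ell_n(h)$, for $n$ large, are uniformly integrable.

Reveal a record one step at a time, and consider the martingale of conditional expectations of $s$ under $\nu$. Let $\xi$ be the sum of its increments at outcomes, and $\eta$ the sum of its increments at decisions. Then $s=\xi+\eta$, and the two parts are uncorrelated. Put

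$$A=\operatorname{Cov}\xi,\qquad B=\operatorname{Cov}\eta,\qquad K=A+B.$$

Thus $B$ is the part of the score covariance caused by the experimenter's decisions. The next theorem is proved in Appendix B.

**Theorem 6** (The adaptive optimum). Under (R1)–(R3),

$$V_n^{\rm ad}=nD-\inf_{\Gamma\succ0}\Phi(\Gamma)+o(1),$$

where $\Gamma$ ranges over $d\times d$ matrices and

$$\Phi(\Gamma)={\rm KL}\big(\mathcal N(0,K+\Gamma)\,\big\|\,\mathcal N(0,J)\big)+\frac12\int_0^1\operatorname{tr}\big[B(\Gamma+tK)^{-1}\big]\,dt. \tag{4}$$

The proof is constructive. As the representation in [12,19] suggests, the E-value is built from an infimum of likelihood ratios, one for each $\theta$. Against $P_\theta$ it bets on a slightly tilted alternative, steered by a running $d$-dimensional statistic. That statistic gives decreasing weights to the $\xi_i$ and increasing weights to the $\eta_i$, so the order of the experiments matters.

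For comparison, the maximum likelihood E-value [21]

$$E^{\rm ml}=\frac{\prod_i q(Z_i)}{\sup_\theta\prod_i p_\theta(Z_i)}$$

is also valid under adaptive rules. By (R1)–(R3), it attains $nD-\frac12\operatorname{tr}(J^{-1}K)+o(1)$.

Theorem 6 also gives the values for known and common rules. Let $\phi(\lambda)=\frac12(\lambda-1-\ln\lambda)$. The sums below count multiplicities, and the proof is in Appendix C.

**Corollary 7.**

(i) Under (R1)–(R3), $V_n^{\rm kn}=nD-\sum\phi(\lambda)+o(1)$, where the sum is over the eigenvalues $\lambda>1$ of $J^{-1}K$.

(ii) Suppose that $\mathcal Z$ is finite, $\nu$ has full support and $\Theta$ is compact. Suppose also that $p_\theta$ is $C^2$ near $\theta^*$, and that $\theta^*$ uniquely minimises ${\rm KL}(\nu\|P_\theta^\sigma)$, with Hessian $J\succ0$. Then (R1)–(R3) hold, and $V_n^{\rm com}=nD-\sum\phi(\lambda)+o(1)$, where the sum is over the roots $\lambda>1$ of

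$$\det\Big(\lambda J-K-\frac{B}{\lambda-1}\Big)=0. \tag{5}$$

(iii) In the setting of (ii), if $A\succ0$, then $\lim_n(V_n^{\rm com}-V_n^{\rm ad})$ is positive exactly when $B\ne0$. If $d=1$ and $B>0$, then (5) has one root $\lambda>1$, and

$$\lim_n\big(V_n^{\rm com}-V_n^{\rm ad}\big)=\frac{B}{2K}\,\ln\frac{\lambda J}{\lambda J-K}.$$

## 4. Examples

The first three examples mark the limits of Theorems 3 and 4. The last evaluates the formulas of Section 3.3.

### 4.1. Theorem 3 is sharp

Take binary outcomes and stopping times in $\{1,\dots,T\}$, so that $\kappa=T$. Let $Q$ produce only ones, and let $\sigma$ stop at a uniformly random time. Fix $a>0$. For each probability vector $w$ on $\{1,\dots,T\}$, the null contains a distribution $P_w$ under which the first $t$ outcomes are all ones with probability

$$f_w(t)=\exp\{-a(2t+|\mathbf e_t-w|^2)\}.$$

Here $\mathbf e_t$ is the $t$th unit vector. Such a distribution exists because $f_w$ is nonincreasing.

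If the stopping times $\mathbf t=(t_1,\dots,t_n)$ have empirical distribution $\hat w$, then

$$\prod_i f_w(t_i)=f(\mathbf t)\,e^{-an|\hat w-w|^2},\qquad\text{where } f(\mathbf t)=\prod_i f_{\hat w}(t_i).$$

For separate rules, consider the mixture that draws $\mathbf t$ uniformly and runs $P_{\hat w}$ with these fixed sample sizes. By (2), $V_n^{\rm sep}\le-\mathbb E[\ln f(\mathbf t)]$.

For a common rule, let $p(\hat w)$ be the probability that $n$ draws from $\hat w$ have empirical distribution $\hat w$. No other sampling distribution gives this event a larger probability. Let $E=1/(f(\mathbf t)p(\hat w))$ if all observed outcomes are ones, and $E=0$ otherwise. Under $P_w$ and any common rule,

$$\mathbb E[E]\le\sum_{\hat w}e^{-an|\hat w-w|^2}\le1+(n+1)^Te^{-a/(4n)},$$

because at most one $\hat w$ lies within $1/(2n)$ of $w$. Normalising $E$ gives

$$\liminf_{a\to\infty}\big(V_n^{\rm com}-V_n^{\rm sep}\big)\ge\Delta_{n,T}:=-\mathbb E[\ln p(\hat w)].$$

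For two experiments, $\Delta_{2,T}=(1-1/T)\ln2$. So the supremum of the gain asked about in [12], over all problems, is exactly one bit.

For fixed $T$, apply Stirling's formula on the event that $\hat w$ is within $n^{-1/4}$ of uniform. This event has probability $1-O(n^{-1/2})$, and $-\ln p\ge0$ outside it. Comparing with (3) gives $\Delta_{n,T}\ge\ln c_{n,T}-o(1)$.

### 4.2. A linear gap at a given $n$

Take $T=4$ above. Begin each experiment with a label that is uniform on $\{1,\dots,r\}$ under all hypotheses, and let the null choose a different $w$ for each label. Let $n=rk$, let $n_1,\dots,n_r$ be the label counts, and let $f$ be the product of the factors $f(\mathbf t)$ over the labels.

Conditionally on the labels, the product of the normalised E-values above is valid under a common rule. With $\Delta_{0,4}=0$, it follows that as $a\to\infty$,

$$V_n^{\rm com}\ge-\mathbb E[\ln f]+r\,\mathbb E[\Delta_{n_1,4}]-o(1).$$

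An adaptive mixture can guess the counts uniformly among at most $(e(k+1))^r$ possibilities. For each label it draws that many uniform stopping times, sets $w$ to their empirical distribution, and uses them in order of arrival. By (2),

$$V_n^{\rm ad}\le-\mathbb E[\ln f]+r\ln(e(k+1)).$$

Now $\Delta_{j,4}\ge\frac32\ln(j+1)-O(1)$, and $n_1\ge k/2$ with probability at least $1-4/k$. For large $a$ the gap is therefore at least $r(\frac12\ln k-O(1))$, with an absolute constant in the $O(1)$. For a sufficiently large fixed $k$, this is a positive multiple of $n$.

### 4.3. Knowing the rule can change the rate

This example uses the mechanism of Robins and Ritov [20]. The first outcome $x_1$ is uniform on $[0,1]$. The only decision is whether to observe a binary $x_2$. Under the null, $x_2=\mathbf 1_S(x_1)$ for some set $S$ of measure $1/2$. Under the alternative, $x_2=1$ and the decision is a fair coin flip.

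For the known rule, pay $1$ on stopping and $2x_2$ on continuing. Multiplying these payoffs gives $V_n^{\rm kn}\ge\frac n2\ln2$.

For a common rule, let $S$ be a random union of $r$ out of $2r$ equal intervals, and continue exactly when $x_1\in S$. As $r\to\infty$, this mixture converges to $\nu^n$ in total variation. Every E-value for a common rule thus has mean at most one under $\nu^n$. Hence $V_n^{\rm com}=0$ for all $n$, and Corollary 5 cannot be extended to known rules.

### 4.4. Two parametric examples

We first revisit the numerical example of [12, Section 4.5], with the null enlarged to all Bernoulli parameters in $[0.3,0.7]$. In each experiment, the alternative is an equal mixture of i.i.d. Bernoulli $0.2$ and $0.8$. The stopping time is uniform on $\{0,1,2,3\}$.

Code the outcomes as $\pm1$. The closest null is the fair coin, with $D\approx0.0582$, and in the natural parameter $s$ is the sum of the observed outcomes. Two outcomes have correlation $0.36$, so $J=1.5$ and $K=2.22$. The decisions after one and two outcomes contribute

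$$B=\tfrac38(0.36)^2+\tfrac18(0.36)^2/0.68\approx0.0724.$$

| E-value | Limit of $nD-\mathbb E[\ln E]$ |
|---|---|
| Optimal for the known rule | 0.044 |
| Optimal for a common rule | 0.059 |
| Optimal for adaptive rules | 0.106 |
| Maximum likelihood | 0.740 |

By the computation in [12], multiplying the optimal single-experiment E-values earns less than $0.0025$ per experiment.

Next consider a two-arm trial with binary responses, in which each patient is an experiment. The null says that the success probabilities are equal. Under the alternative they differ and lie in $(0,1)$, and a fair coin allocates the patients. Then $K=J$ and $B=\rho^2J$, where $\rho$ is the absolute correlation between arm and response. The optimal value under arbitrary unknown adaptive allocation is

$$V_n^{\rm ad}=nD-\tfrac12\big[\rho-\ln(1+\rho)+\rho^2\ln(1+1/\rho)\big]+o(1).$$

## 5. Discussion

- The equality of rates extends to optional stopping without a horizon, if $\sigma$ is finite almost surely. Replace $E$ by $\frac12+\frac12E\,\mathbf 1\{\text{all }m\text{ experiments stop before }T\}$. This depends only on the records truncated at $T$, which follow an adaptive null by closure under mixing. As $T\to\infty$, its expected logarithm increases to at least $\mathbb E[\ln E]-\ln2$. Apply Theorem 4 and let $n$, $T$ and $m$ tend to infinity in that order.
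- The proof of Theorem 4 uses only that each set $\{P^\tau\}$, for fixed $P$, is closed under mixing and lies below a measure of mass $\kappa$. It applies to any union of such sets. We do not know whether the order $\sqrt{m/n}$ is optimal.
- For smooth nulls, $V_n^{\rm sep}$ lies between the values in Theorem 6 and Corollary 7. We have not determined its constant term.
- Theorem 6 concerns many i.i.d. replications of the alternative. It does not cover a prior shared between experiments, and it gives no closed form for a single experiment.

## Appendix A. Proof of Theorem 4

Fix $P\in\mathcal H$ and adaptive rules $\tau_i$, with joint distribution $N$. By monotone convergence we may assume that $E$ is bounded. Let $c=\mathbb E_N[\tilde E_n]$, and suppose that $c>0$. Define $d\tilde N=\tilde E_n\,dN/c$. Throughout this appendix $Z^n\sim\tilde N$. Put

$$u=\mathbb E[U_n],\qquad L={\rm KL}(\tilde N\|N)/n,\qquad M=L+\ln\kappa .$$

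These are finite because $\tilde E_n$ is bounded. Since $\ln c=\mathbb E[\ln\tilde E_n]-nL$, it suffices to prove

$$u/m\le L+\delta M. \tag{6}$$

We will condition on a few randomly chosen records, which makes a random block of the others nearly independent. This device is known as pinning or correlation rounding [16,17]. The additional work is to show that the conditioning hardly increases the divergence from the set $\{P^\tau\}$.

**Two divergences.** Let $\bar\mu=\mu_P/\kappa$. For a random record $Y$ and a random element $X$, define

$$\mathsf D(Y|X)=\mathbb E\,{\rm KL}\big(\mathcal L(Y|X)\,\|\,\bar\mu\big),\qquad \mathsf F(Y|X)=\inf_{\tau_X}\mathbb E\,{\rm KL}\big(\mathcal L(Y|X)\,\|\,P^{\tau_X}\big).$$

Here $\mathcal L$ denotes the conditional law, and the infimum is over rules that depend measurably on $X$. With $I$ denoting mutual information,

$$\mathsf D(Y|X,X')=\mathsf D(Y|X)+I(Y;X'|X),$$

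$$\mathsf F(Y|X)\le\mathsf F(Y|X,X')\le\mathsf F(Y|X)+I(Y;X'|X). \tag{7}$$

The identity is the chain rule. The upper bound in (7) is the same identity with $P^{\tau_X}$ in place of $\bar\mu$. For the lower bound, average a rule $\tau_{X,X'}$ conditionally on $X$, and use closure under mixing and joint convexity of KL.

Let $\pi$ be an independent uniform permutation, and let $Y_j=Z_{\pi(j)}$. For $0\le j<n$ put

$$e_j=\mathsf D(Y_{j+1}|Y^j),\qquad d_j=\mathsf D(Y_{j+1}|Y^j,\pi).$$

By symmetry and the identity above, both sequences are nondecreasing. Since $N\le\kappa^n\bar\mu^n$, we have $\sum_j d_j={\rm KL}(\tilde N\|\bar\mu^n)\le nM$. Hence

$$0\le e_j\le d_j\le\frac{nM}{n-j}. \tag{8}$$

**Step 1: using the validity of $E$.** Let $k+m\le n$, and let $\tau$ be any rule that depends on $Y^k$. As $E$ has mean at most one under $(P^\tau)^m$, the Gibbs variational inequality gives

$$u=\mathbb E\ln E(Y_{k+1},\dots,Y_{k+m})\le\mathbb E\,{\rm KL}\big(\mathcal L(Y_{k+1},\dots,Y_{k+m}|Y^k)\,\|\,(P^\tau)^m\big).$$

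Expand by the chain rule. Given $Y^k$, each of the $m$ records has the law of $Y_{k+1}$, and $I(Y_{k+j+1};Y_{k+1},\dots,Y_{k+j}|Y^k)=e_{k+j}-e_k$. Minimising over $\tau$ yields

$$u\le m\,\mathsf F(Y_{k+1}|Y^k)+\sum_{j=0}^{m-1}(e_{k+j}-e_k). \tag{9}$$

**Step 2: restoring the time order.** Let $l=\lceil n/2\rceil$ and $k+l\le n$. Put

$$S=\{\pi(1),\dots,\pi(k)\},\qquad S'=\{\pi(k+1),\dots,\pi(k+l)\},\qquad i=\pi(k+1).$$

Let $X$ consist of $\pi$ and the records $Z_j$ with $j\in S'$ and $j<i$. By (7),

$$\mathsf F(Y_{k+1}|Y^k)\le\mathsf F(Z_i|X,Z_S)\le\mathsf F(Z_i|X)+I(Z_i;Z_S|X).$$

The first term is at most $\mathsf F(Z_i|\pi,Z^{i-1})$. In that quantity we may use the actual rule $\tau_i$. Since $i$ is uniform, the chain rule for ${\rm KL}(\tilde N\|N)$ bounds it by $L$.

For the second term, $i$ is uniform in $S'$ given the sets $S$ and $S'$. Applying the chain rule first in time order and then in the order of $\pi$, we get

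$$I(Z_i;Z_S|X)=\frac1l\,I(Z_{S'};Z_S|\pi)=\frac1l\sum_{j=0}^{l-1}(d_{k+j}-d_j).$$

The sum telescopes to at most $k\,d_{k+l-1}$. Thus

$$\mathsf F(Y_{k+1}|Y^k)\le L+\frac kl\,d_{k+l-1}. \tag{10}$$

**Step 3: averaging.** Let $k_0=\lceil\sqrt{mn}/2\rceil$, and average (9) and (10) over $0\le k<k_0$. Since $k\le n/8$ and $m\le n/16$, inequality (8) gives $d_{k+l-1}\le\frac83M$ and $e_{k+j}\le\frac{16}{13}M$. By telescoping, $\sum_{k<k_0}(e_{k+j}-e_k)\le\frac{16}{13}jM$. Therefore

$$\frac um\le L+\frac{k_0-1}{2l}\cdot\frac83M+\frac{m-1}{2k_0}\cdot\frac{16}{13}M\le L+\Big(\frac43+\frac{16}{13}\Big)\sqrt{\frac mn}\,M.$$

This proves (6). $\square$

## Appendix B. Proof of Theorem 6

Expectations are under $\nu^n$ unless indicated otherwise. Fix $\varepsilon\in(0,1)$. We construct an E-value and a null mixture whose limiting values agree as $\varepsilon\to0$.

**Step 1: the weight matrices.** The function $\Phi$ is nonnegative and grows linearly in $\operatorname{tr}\Gamma$ at infinity. So $\Phi(\Gamma)-\frac\varepsilon2\ln\det\Gamma$ has a minimiser $\Gamma=\Gamma_\varepsilon\succ0$, and these minimisers are bounded as $\varepsilon\to0$. Comparison with any fixed matrix shows that $\Phi(\Gamma_\varepsilon)\to\inf\Phi$.

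For $t\in[0,1]$ define the positive definite matrices

$$W_t=(\Gamma+(1-t)K)^{-1},\qquad F_t=\varepsilon\Gamma^{-1}+\int_t^1W_rBW_r\,dr,\qquad G_t=F_t+W_t,$$

$$C_t=G_t^{-1},\qquad \Pi_t=F_tW_t^{-1}G_t=F_t+F_tW_t^{-1}F_t .$$

The gradient of $2\Phi-\varepsilon\ln\det$ at $\Gamma$ is $J^{-1}-G_0$, so $C_0=J$. Also $C_1\Pi_1=\varepsilon I$ and $F\Pi^{-1}=WC$. Starting from $\dot W=WKW$ and $\dot F=-WBW$, differentiation gives

$$\dot G=WAW,\qquad\dot C=-CWAWC,\qquad\dot\Pi=-FAF-GBG. \tag{11}$$

Define

$$\Lambda_\varepsilon=\frac12\int_0^1\operatorname{tr}(FCFA+GB)\,dt.$$

Since $FCF=G-2W+WCW$, the integrand equals

$$\frac d{dt}\big[\ln\det(GW^{-1})-\operatorname{tr}(GW^{-1})\big]+\operatorname{tr}(WB).$$

The matrix $GW^{-1}$ equals $J^{-1}(K+\Gamma)$ at $t=0$ and $(1+\varepsilon)I$ at $t=1$. Hence

$$\Lambda_\varepsilon=\Phi(\Gamma_\varepsilon)-\tfrac d2\big(\varepsilon-\ln(1+\varepsilon)\big)\ \longrightarrow\ \inf\Phi\qquad(\varepsilon\to0). \tag{12}$$

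**Step 2: a quadratic calculation.** A subscript $i$ on a weight matrix now means time $i/n$. Write $\xi_i=\xi(Z_i)$ and $\eta_i=\eta(Z_i)$. Define the running statistic and two tilts by

$$m_i=\frac1{\sqrt n}\sum_{j\le i}(F_j\xi_j+G_j\eta_j),$$

$$v_i(h)=F_i\Pi_i^{-1}(h-m_{i-1}),\qquad u_i(h)=G_i\Pi_i^{-1}(h-m_{i-1}).$$

Consider the following quadratic functions of $h$:

$$\alpha_n=\sum_i\Big(\frac{v_i^\top\xi_i}{\sqrt n}-\frac{v_i^\top Av_i}{2n}\Big),\qquad\beta_n=\sum_i\Big(\frac{u_i^\top\eta_i}{\sqrt n}-\frac{u_i^\top Bu_i}{2n}\Big),\qquad\gamma_n=h^\top S_n-\tfrac12h^\top Jh.$$

Given the data, let $H\sim\mathcal N(m_n,\Pi_1)$. Put

$$X_n=\max_h(\gamma_n-\alpha_n)(h),$$

$$Y_n=\mathbb E\big[(\gamma_n+\beta_n)(H)\,\big|\,Z^n\big]-{\rm KL}\big(\mathcal N(m_n,\Pi_1)\,\|\,\mathcal N(0,\Pi_0)\big).$$

We claim that, for large $n$, both sequences are uniformly integrable, and that

$$\mathbb EX_n\to\Lambda_\varepsilon,\qquad\mathbb EY_n\to\Lambda_\varepsilon-\varepsilon d/2. \tag{13}$$

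By (11), $H-m_{i-1}$ is centred with covariance $\Pi_i+O(1/n)$. Its covariances with $\xi_i$ and $\eta_i$ are $F_iA/\sqrt n$ and $G_iB/\sqrt n$. Consequently

$$\mathbb E\alpha_n(H)\to\tfrac12\!\int\!\operatorname{tr}(\Pi^{-1}FAF),\qquad\mathbb E\beta_n(H)\to\tfrac12\!\int\!\operatorname{tr}(\Pi^{-1}GBG),$$

$$\mathbb E\gamma_n(H)\to\int\!\operatorname{tr}(FA+GB)-\tfrac12\operatorname{tr}(J\Pi_0).$$

The function $\operatorname{tr}(C\Pi)=\operatorname{tr}(W^{-1}F)$ has derivative $-\operatorname{tr}(FA+GB)$. So $\operatorname{tr}(J\Pi_0)=\varepsilon d+\int\operatorname{tr}(FA+GB)$. Together with $F\Pi^{-1}F=F-FCF$, this gives

$$\mathbb E(\gamma_n-\alpha_n)(H)\to\Lambda_\varepsilon-\varepsilon d/2. \tag{14}$$

By (11), $\mathbb E(\alpha_n+\beta_n)(H)\to\frac12\ln(\det\Pi_0/\det\Pi_1)$. The expected KL term in $Y_n$ has the same limit. This proves the second part of (13).

The Hessian of $\gamma_n-\alpha_n$ is $-J-\frac1n\sum_i\dot C_i=-C_1+O(1/n)$, which is negative definite for large $n$. Exchanging sums shows that its gradient at $m_n$ is

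$$\sum_j\Big[\frac{\xi_j+\eta_j-C_jW_j\xi_j}{\sqrt n}-\big(C_j+O(1/n)\big)(m_j-m_{j-1})\Big],$$

where the $O(1/n)$ matrices are deterministic. The main terms cancel because $C(W+F)=I$. So the gradient tends to zero in $L^2$, and

$$\mathbb EX_n=\mathbb E(\gamma_n-\alpha_n)(H)+\tfrac12\operatorname{tr}(C_1\Pi_1)+o(1).$$

With (14), this proves the first part of (13).

Finally, $|X_n|+|Y_n|$ is bounded by a constant times a sum of a fixed number of terms of the forms

$$1,\qquad\max_i|m_i|^2,\qquad\Big|n^{-1/2}\sum_i a_i\xi_i\Big|^2,\qquad\Big|n^{-1/2}\sum_i m_{i-1}^\top a_i\xi_i\Big|,$$

and the same with $\eta_i$. Here the $a_i$ are bounded deterministic matrices. Terms of the last form are bounded in $L^2$. For the squares, split the summands into a bounded centred part and a remainder that is small in $L^2$. Doob's inequality in $L^4$ and $L^2$ then gives uniform integrability.

**Step 3: tilting.** Let $\delta_k$ be the martingale increment of $s$ at step $k$ of a record, and let $\Sigma_k$ be its conditional covariance. Set $\delta_k=0$ after the $\nu$-null set of histories at which it fails to be centred and square-integrable. For $v\in\mathbb R^d$, the factor

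$$\frac{(1+v^\top\delta_k/2)^2}{1+v^\top\Sigma_kv/4}$$

is nonnegative and has conditional mean one. Multiplying the outcome densities of $Q$ by these factors defines a hypothesis with density $q_v$. Doing the same to the decision probabilities of $\sigma$ defines a rule $\sigma_v$.

Uniformly on bounded sets of $h$,

$$\sum_i\ln\frac{q_{v_i/\sqrt n}(Z_i)}{q(Z_i)}=\alpha_n(h)+o_P(1),\qquad\sum_i\ln\frac{\sigma_{u_i/\sqrt n}[Z_i]}{\sigma[Z_i]}=\beta_n(h)+o_P(1). \tag{15}$$

To see this, expand the logarithm of each factor as

$$\frac{v_i^\top\delta_{ik}}{\sqrt n}-\frac{v_i^\top(\delta_{ik}\delta_{ik}^\top+\Sigma_{ik})v_i}{4n}+\text{remainder}.$$

Square-integrability gives $\max_{i,k}|\delta_{ik}|=o_P(\sqrt n)$ and $\max_{i,k}\|\Sigma_{ik}\|=o_P(n)$. Also $\max_i|m_i|=O_P(1)$. So the remainders sum to $o_P(1)$.

Summed over outcome steps, the matrices $\delta_{ik}\delta_{ik}^\top+\Sigma_{ik}$ are i.i.d. in $i$ with mean $2A$. Summed over decision steps, they have mean $2B$. Replacing them by these means costs $o_P(1)$ in each coefficient of the polynomial in $h$. Indeed, the weights are predictable, so we can truncate the weights and split the centred matrices into a bounded part and a part that is small in $L^1$. This proves (15).

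Choose $r_n\to\infty$ so slowly that, on $|h|\le r_n$, the point $\theta^*+h/\sqrt n$ lies in $\Theta$, and both (R1) and (15) hold uniformly. Put $L_n=\prod_i q(Z_i)/p_{\theta^*}(Z_i)$, so that $\mathbb E\ln L_n=nD$.

**Step 4: the E-value.** For $\theta=\theta^*+h/\sqrt n$, let

$$M^\theta=\prod_i\frac{q_{v_i(h)/\sqrt n}(Z_i)}{p_\theta(Z_i)},$$

with $v_i$ replaced by zero if $|h|>r_n$. Set $M^\theta=\infty$ if the denominator vanishes. The tilts are predictable, so $M^\theta$ has mean at most one under $P_\theta$ with any adaptive rules. Hence

$$E=(1-\varepsilon)\inf_\theta M^\theta+\varepsilon E^{\rm ml}$$

is an E-value for adaptive rules. The infimum is measurable by continuity on each of the two ranges of $h$.

By (R1), (R2) and (15), $\ln(L_n/\inf_\theta M^\theta)\le X_n+o_P(1)$. Thus, with probability tending to one,

$$\ln(L_n/E)\le X_n+\varepsilon-\ln(1-\varepsilon).$$

On the exceptional event we use $\ln(L_n/E)\le\sup_h\ell_n(h)-\ln\varepsilon$. Uniform integrability, (R3) and (13) give

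$$\limsup_n\,(nD-V_n^{\rm ad})\le\Lambda_\varepsilon+\varepsilon-\ln(1-\varepsilon).$$

**Step 5: the null mixture.** With probability $\varepsilon$, run $P_{\theta^*}$ with rule $\sigma$. Otherwise draw $h\sim\mathcal N(0,\Pi_0)$, discarding the mass with $|h|>r_n$. Then run $P_{\theta^*+h/\sqrt n}$ with the adaptive rules $\sigma_{u_i(h)/\sqrt n}$. By (2), (R1) and (15),

$$nD-V_n^{\rm ad}\ge\mathbb E\ln\big(\varepsilon+(1-\varepsilon)I_n\big),\qquad I_n=e^{o_P(1)}\int_{|h|\le r_n}e^{\gamma_n+\beta_n}\,d\mathcal N(0,\Pi_0).$$

The exponent $\gamma_n+\beta_n$ is a concave quadratic with coefficients that are $O_P(1)$. Extending the integral to $\mathbb R^d$ therefore changes its logarithm by $o_P(1)$. The Gibbs variational inequality, applied with $\mathcal N(m_n,\Pi_1)$, now gives $\ln I_n\ge Y_n+o_P(1)$.

The variable $\ln(\varepsilon+(1-\varepsilon)I_n)$ is bounded below by $\ln\varepsilon$, and $Y_n$ is uniformly integrable. So

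$$\liminf_n\,(nD-V_n^{\rm ad})\ge\Lambda_\varepsilon-\varepsilon d/2+\ln(1-\varepsilon).$$

Letting $\varepsilon\to0$ and using (12) completes the proof. $\square$

## Appendix C. Proof of Corollary 7

(i) Regard a whole record as the outcome of a one-node experiment with null $\{P_\theta^\sigma\}$. Theorem 6 then applies with $B=0$ and the same $K$. In this case $\Phi(\Gamma)$ is the sum of $\phi$ over the eigenvalues of $J^{-1/2}(K+\Gamma)J^{-1/2}$. By Weyl's inequality, these dominate the ordered eigenvalues at $\Gamma=0$. Any larger values can be attained by keeping the eigenvectors fixed. The claim follows because $\phi\ge0$, $\phi(1)=0$ and $\phi$ increases on $[1,\infty)$.

(ii) Taylor's theorem gives (R1). Let $\hat\nu$ be the empirical distribution, and let $c,c'$ denote positive constants that may change between occurrences. On a fixed neighbourhood of $\theta^*$,

$$\ell_n(h)\le-c|h|^2+c'|h|\sqrt n\,|\hat\nu-\nu|.$$

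The function $\ln(p_\theta/p_{\theta^*})$ is bounded above, and outside that neighbourhood its $\nu$-mean is at most $-c$. Hence $\ell_n\le-cn$ outside the neighbourhood whenever $\hat\nu\ge(1-\epsilon)\nu$, for a small fixed $\epsilon$. In all cases $\ell_n\le c'n$. These bounds give (R2). They also give $0\le\sup_h\ell_n\le c'n|\hat\nu-\nu|^2$, which is bounded in $L^2$, so (R3) holds.

Now apply (i) to the one-node experiment with parameter $(\theta,\tau)$. We have

$${\rm KL}(\nu\|P_\theta^\tau)={\rm KL}(\nu\|P_\theta^\sigma)+{\rm KL}(\nu\|Q^\tau).$$

So $(\theta^*,\sigma)$ is the unique minimiser, it is interior, and the preceding verification applies. Choose coordinates for $\tau$ in which its score $\omega$ at $\sigma$ has identity covariance. The Hessian and the score covariance are then

$$\begin{pmatrix}J&0\\0&I\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}K&\beta\\\beta^\top&I\end{pmatrix},\qquad\beta=\mathbb E[s\,\omega^\top].$$

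The components of $\omega$ span exactly the sums of conditionally centred increments at decisions. Thus $\eta=\beta\omega$ and $\beta\beta^\top=B$. Taking a Schur complement shows that the generalised eigenvalues above one are the roots of (5).

(iii) If $B=0$, the two limits coincide. In general, insert $\operatorname{diag}(\Gamma,\epsilon I)$ into the variational formula for the common rule, and let $\epsilon\to0$. This bounds $\lim_n(nD-V_n^{\rm com})$ by the first term of (4) plus

$$\frac12\ln\frac{\det(\Gamma+K)}{\det(\Gamma+A)}=\frac12\int_0^1\operatorname{tr}\big[B(\Gamma+tK+(1-t)A)^{-1}\big]\,dt.$$

If $A\succ0$ and $B\ne0$, this is smaller than the second term of (4), by an amount bounded away from zero on bounded sets of $\Gamma$. Minimising sequences for $\Phi$ are bounded, so the limiting gap is positive.

For $d=1$, substitute $\lambda=(K+\Gamma)/J$ to get

$$\Phi=\phi(\lambda)+\frac{B}{2K}\ln\frac{\lambda J}{\lambda J-K}.$$

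On $\lambda>K/J$, this is minimised where $(\lambda-1)(\lambda J-K)=B$, which is (5). Subtracting $\phi(\lambda)$ gives the stated limit. $\square$
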